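# NECESSARY AND SUFFICIENT CONDITIONS FOR THE BOUNDEDNESS OF THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation method stays bounded on every finite system of linear inequalities, consistent or not, but it can escape to infinity on nonlinear convex systems. We determine exactly when it stays bounded under every order of the constraints and all bounded displacements of the data. For any finite family of nonexpansive maps of $\mathbb R^n$, this happens if and only if every average of displaced copies of the maps has a fixed point. As a consequence we identify the largest class of convex sets to which the theorems of Block–Levin, Meshulam and Amaldi–Hauser extend. It contains all sets defined by finitely many convex polynomial inequalities.

**AMS subject classifications.** Primary 90C25, 47H09. Secondary 52A35, 65K05, 68T05.

**Key words.** Relaxation method, perceptron boundedness, inconsistent convex feasibility, nonexpansive maps.

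## 1. Introduction

Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $\mathbb R^n$. The relaxation method [1, 19] looks for a common point by treating one set at a time. Given $x_i$, it selects a set $C_j$, finds the point $p_i\in C_j$ nearest to $x_i$, and takes a unit vector $a_i$ such that

$$p_i-x_i=\operatorname{dist}(x_i,C_j)\,a_i,\qquad a_i\cdot(y-p_i)\ge0\quad\forall y\in C_j. \tag{1.1}$$

It then moves to

$$x_{i+1}=x_i+\eta_ia_i,\qquad 0\le\eta_i\le U+\Lambda\operatorname{dist}(x_i,C_j). \tag{1.2}$$

Here $U>0$, and $\Lambda\in[1,2)$ is fixed throughout the paper. Half-spaces and constant steps give the perceptron algorithm. The choice $\eta_i=\operatorname{dist}(x_i,C_j)$ gives the method of successive projections.

In tomography, treatment planning and learning, such methods are routinely run on sets that have no common point. The first thing to know is then whether the iterates stay bounded.

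For linear data they do, in whatever order the constraints are used. Block and Levin [9] proved this for the perceptron. Aharoni, Duchet and Wajnryb [2] proved it for projections onto hyperplanes, and Meshulam [18] for affine subspaces. Amaldi and Hauser [3] admitted all step lengths in $[0,U]$ and gave an explicit bound. Recent work includes further explicit bounds [13], a greedy variant with nonsymmetric scores [16], extensions to polyhedra and to Hilbert space [6, 7], and perturbed and string-averaged products [20].

Much less is known for nonlinear data. There are sufficient conditions for the cyclic order, such as the boundedness of one of the sets [4, 15]. They do not cover arbitrary orders, in which the bounded set may never be used. Moreover, alternating projections between a line and the epigraph of the exponential function escape to infinity. For this reason Bauschke and Tung [6, Section 4.1] stop at polyhedra. Our aim is to find the exact limit of the boundedness phenomenon.

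We work in the following setting. Let $\mathcal F=(F_1,\dots,F_m)$ be a finite family of *firmly nonexpansive* maps of $\mathbb R^n$, that is,

$$(F_j(x)-F_j(y))\cdot(x-y)\ge\|F_j(x)-F_j(y)\|^2\qquad\forall x,y. \tag{1.3}$$

Standard examples [5] are the residual $I-P_C$ of the projection onto a closed convex set, the gradient of a convex function when this gradient is $1$-Lipschitz, and $(I-T)/2$ for an arbitrary nonexpansive map $T$.

Let $B_r$ be the closed ball of radius $r$ about the origin, and put $\Omega_U=\{1,\dots,m\}\times B_U$. For $\omega=(j,z)\in\Omega_U$ and a probability measure $\mu$ on $\Omega_U$, write

$$F_\omega(x)=F_j(x-z),\qquad F_\mu(x)=\int F_\omega(x)\,d\mu(\omega).$$

We call $F_\mu$ a *mixture*, whatever the value of $U$. A *$U$-orbit* is a sequence

$$x_{i+1}=x_i-\lambda_iF_{\mu_i}(x_i),\qquad 0\le\lambda_i\le\Lambda, \tag{1.4}$$

with arbitrary probability measures $\mu_i$ on $\Omega_U$. It is *sequential* if all the $\mu_i$ are point masses. We call $\mathcal F$ *stable* if for every $U$ there is an $M$ such that all $U$-orbits satisfy

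$$\|x_i\|\le\|x_0\|+M\qquad\forall i. \tag{1.5}$$

The displacements $z$ can be read as errors in the data, but they also account for the classical algorithms. If $F_j=I-P_{C_j}$, then (1.1) gives

$$F_j(x_i-Ua_i)=-\bigl(U+\operatorname{dist}(x_i,C_j)\bigr)a_i .$$

Hence every run of (1.2) is a sequential $U$-orbit. Similarly, $g\in\partial f(x)$ is equivalent to $g=F(x+g)$ for $F=I-\operatorname{prox}_f$. So subgradient steps on Lipschitz convex functions are covered. General measures $\mu_i$ cover simultaneous, block and minibatch methods.

Our main result, Theorem 5.1, states that

> *$\mathcal F$ is stable if and only if every mixture has a zero.*

For a single nonexpansive map without displacements, it is classical that orbits are bounded exactly when a fixed point exists [12]. In that case the fixed point itself bounds the orbit. In our case the maps have no common zero, and the hypothesis puts no bound on the zeros of the mixtures.

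For convex sets the criterion involves only consistent problems (Theorem 6.1). Stability holds exactly when, for every $U$, any $n$ translates $C_j+z$ with $\|z\|\le U$ that have a common point have one in a ball whose radius depends only on $U$. Theorem 7.4 then identifies the convex sets that can be added to every finite linear system without destroying boundedness. Its necessity part uses no displacements.

Unlike [3, 13], we do not give a formula for $M$. Section 8 shows that $M$ cannot be bounded in terms of the dimension and the radii in the criterion alone, and that the criterion fails for infinite families.

We use the Euclidean norm, and $\pi_W$ denotes the orthogonal projection onto a subspace $W$. For $J\subseteq\{1,\dots,m\}$ we write $\mathcal F_J=(F_j)_{j\in J}$. The empty family has constant orbits and is stable. All definitions apply equally in a subspace of $\mathbb R^n$. For recession cones and separation theorems we refer to [21].

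## 2. The Geometric Idea in the Plane

Take coordinates $(t,y)$ and consider

$$C_1=\{y\le0\},\qquad C_2=\{y\ge\varphi(t)\},$$

where $\varphi:\mathbb R\to\mathbb R$ is convex and nonincreasing. No step decreases $t$, so the danger is a drift to the right. There are three cases.

If $\varphi$ is strictly decreasing and bounded below, a vertical displacement produces two disjoint sets without a nearest pair of points. Their least squares problem has no solution, and alternating projections drift forever.

If $\varphi$ is eventually constant, then far to the right both sets are bounded by horizontal lines. An orbit started there moves only vertically, and the problem has become one-dimensional.

If $\varphi\to-\infty$, then $C_1\cap C_2$ contains arbitrarily large discs. An orbit started at the centre of a large enough disc does not move at all.

In the last two cases we have found one good starting point. This is enough, because (1.4) never increases the distance between two orbits that use the same $\lambda_i$ and $\mu_i$. Section 3 shows that if all mixtures have zeros, such a reduction of dimension is available whenever there is a direction that no step opposes.

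In general there is no such direction. Consider then an orbit that starts far out in a direction $d$, and split the maps into those that never oppose $d$ and the rest. We run a second orbit from the origin, using only the steps of the first kind. It is bounded by induction. Steps of the first kind do not separate the two orbits. Each step of the second kind, however short, brings them closer by an amount proportional to its length. Section 4 turns this comparison into a bound.

Induction over the constraints in use goes back to [2, 9, 18]. The comparison orbit takes the place of the gauge by which arbitrarily short steps are handled in [3].

## 3. A Subspace that Carries the Inconsistency

By (1.3), the map $I-\lambda F_\omega$ is nonexpansive for $0\le\lambda\le2$, and hence so is $I-\lambda F_\mu$. To prove stability it therefore suffices to find, for every $U$, one point whose $U$-orbits all lie in a common ball.

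We also need the inequality

$$F_j(x-z)\cdot x\ge F_j(p)\cdot x-\tfrac14\|p+z\|^2\qquad\forall x,z,p, \tag{3.1}$$

which is an instance of the property studied by Brézis and Haraux [11]. To see it, put $u=F_j(x-z)-F_j(p)$. Then (1.3) gives $u\cdot x\ge\|u\|^2+u\cdot(p+z)\ge-\frac14\|p+z\|^2$.

For nonempty $J$, let $K_J$ be the set of finite nonnegative combinations of values of the maps $F_j$, $j\in J$. We do not take its closure. Let

$$W_J=K_J\cap(-K_J).$$

This is the subspace in which steps can cancel one another.

**Lemma 3.1.** *Suppose that every $F_j$ has a zero. Let $J\neq\emptyset$ and $W=W_J$. There are $\alpha>0$ and $\beta\ge0$ such that the following hold for every $U$ and every probability measure $\mu$ on $J\times B_U$.*

*i) If $F_\mu(x)=0$, then $F_\omega(x)\in W$ for all $\omega\in\operatorname{supp}\mu$.*

*ii) If $\mu$ gives mass at least $\nu$ to each index in $J$, then*

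$$F_\mu(x)\cdot x\ge\nu\alpha\|\pi_Wx\|-\int(\beta+\|z\|)^2\,d\mu\qquad\forall x. \tag{3.2}$$

*Proof.* i) Let $S=\{F_\omega(x):\omega\in\operatorname{supp}\mu\}$. If $0$ were not in the relative interior of $\operatorname{conv}S$, some linear functional would be nonnegative on $S$ and positive at one of its points. Since $\omega\mapsto F_\omega(x)$ is continuous, this functional would be positive at $F_\mu(x)=0$, which is absurd. Thus for each $s\in S$ there is an $\varepsilon>0$ with $-\varepsilon s\in\operatorname{conv}S\subseteq K_J$. Hence $s\in W$.

ii) Write each vector of a basis of $W$, and its negative, as a positive combination of values $F_j(p)$ with $j\in J$. All values that occur lie in $W$. Indeed, if $e=\sum_kt_kv_k\in W$ with $t_k>0$, then $-t_1v_1=-e+\sum_{k>1}t_kv_k\in K_J$.

Let $Q_j$ consist of the finitely many points $p$ used with index $j$, together with one zero of $F_j$. Put

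$$h_j(x)=\max_{p\in Q_j}F_j(p)\cdot x .$$

These functions are nonnegative, continuous and positively homogeneous, and they depend only on $\pi_Wx$. Their sum is positive on $W\setminus\{0\}$, so it is at least $\alpha\|\pi_Wx\|$ for some $\alpha>0$. Let $\beta$ bound the norms of all points of the sets $Q_j$. By (3.1),

$$F_j(x-z)\cdot x\ge h_j(x)-(\beta+\|z\|)^2 .$$

Integration gives (3.2). □

**Definition 3.2.** A subspace $W$ *reduces* $\mathcal F_J$ if for every $r$ there is a $c\in W^\perp$ such that $F_j(c+B_r)\subseteq W$ for all $j\in J$.

**Lemma 3.3.** *Every mixture has a zero if and only if every $F_j$ has a zero and $W_J$ reduces $\mathcal F_J$ for every nonempty $J$.*

*Proof.* Suppose that every mixture has a zero. In particular each $F_j$ has one. Fix $J$ and $r$, let $W=W_J$, and put

$$r_0=|J|(\beta^2+1)/\alpha,\qquad s=r+r_0 .$$

Choose $\varepsilon\in(0,1)$ with $\varepsilon(\beta+s)^2\le1$. Let $\mu$ be $1-\varepsilon$ times the uniform distribution on $J\times\{0\}$ plus $\varepsilon$ times the uniform distribution on $J\times B_s$. Let $x$ be a zero of $F_\mu$.

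By (3.2), $\|\pi_Wx\|\le r_0$. By Lemma 3.1 i), $F_j(x+B_s)\subseteq W$ for all $j\in J$. The point $c=x-\pi_Wx$ lies in $W^\perp$, and $c+B_r\subseteq x+B_s$. So $W$ reduces $\mathcal F_J$.

Conversely, let $\mu$ be a probability measure on $\Omega_U$, let $J$ be the set of indices of positive mass, and let $W=W_J$. By (3.2) there is a $\rho>0$ such that $F_\mu(x)\cdot x>0$ whenever $\|\pi_Wx\|=\rho$. Take $c$ from Definition 3.2 with $r=\rho+U$.

The continuous map $w\mapsto F_\mu(c+w)$ sends $W\cap B_\rho$ into $W$. If $W=\{0\}$, it vanishes. Otherwise, for $w\in W$ with $\|w\|=\rho$,

$$F_\mu(c+w)\cdot w=F_\mu(c+w)\cdot(c+w)>0,$$

and Brouwer's theorem gives a zero. □

**Lemma 3.4.** *Let $W$ reduce $\mathcal F$. There are unique maps $\bar F_j:W\to W$ such that*

$$F_j(x)\in W\ \Longrightarrow\ F_j(x)=\bar F_j(\pi_Wx). \tag{3.3}$$

*They are firmly nonexpansive. If $\bar{\mathcal F}=(\bar F_1,\dots,\bar F_m)$ is stable, then so is $\mathcal F$.*

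*Proof.* By Definition 3.2, each $w\in W$ equals $\pi_Wx$ for some $x$ with $F_j(x)\in W$. If $F_j(x)$ and $F_j(x')$ both lie in $W$, then

$$\|F_j(x)-F_j(x')\|^2\le(F_j(x)-F_j(x'))\cdot(\pi_Wx-\pi_Wx').$$

So (3.3) defines $\bar F_j$ unambiguously, and $\bar F_j$ is firmly nonexpansive.

Given $U$, let $\bar M$ be the constant in (1.5) for $\bar{\mathcal F}$. Take $c$ from Definition 3.2 with $r=\bar M+U$. For $w\in W\cap B_{\bar M}$ and $z\in B_U$ we have

$$F_j(c+w-z)=\bar F_j(w-\pi_Wz).$$

By induction on $i$, every $U$-orbit from $c$ has the form $x_i=c+w_i$, where $(w_i)$ is a $U$-orbit of $\bar{\mathcal F}$ from $0$. It therefore stays in $c+B_{\bar M}$. □

## 4. Orbits Far from the Origin

Put $\sigma=1-\Lambda/2>0$.

**Lemma 4.1.** *Let $v=F_j(p)$ and $U,M\ge0$. There is a constant $D$ such that, for all $x\in\mathbb R^n$, $y\in B_M$, $z\in B_U$ and $\lambda\in[0,\Lambda]$, the vector $g=F_j(x-z)$ satisfies*

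$$\|x-\lambda g-y\|^2\le\|x-y\|^2-\lambda\bigl(2v\cdot x+\sigma\|g\|^2-D\bigr).$$

*Proof.* Put $q=p+z$. By (1.3),

$$2g\cdot(x-y)\ge2v\cdot(x-q)+2\|g-v\|^2+2g\cdot(q-y)\ge2v\cdot x+2\|g\|^2-D_1(1+\|g\|),$$

where $D_1$ depends only on $v,p,U,M$. Hence

$$2g\cdot(x-y)-\lambda\|g\|^2\ge2v\cdot x+2\sigma\|g\|^2-D_1(1+\|g\|).$$

It remains to note that $\sigma\|g\|^2-D_1(1+\|g\|)$ is bounded below. □

For a unit vector $d$, let

$$J(d)=\{j:\ d\cdot F_j(x)\le0\ \ \forall x\in\mathbb R^n\}.$$

These are the indices of the maps whose steps never oppose $d$.

**Lemma 4.2.** *If $\mathcal F_{J(d)}$ is stable for every unit vector $d$, then $\mathcal F$ is stable.*

*Proof.* Fix $U$. There are only finitely many subfamilies, so one constant $M$ serves in (1.5) for all the $\mathcal F_{J(d)}$. Call a point $x_0$ *good* if every $U$-orbit from $x_0$ admits a $\tau\in\{1,2,\dots,\infty\}$ such that

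$$\|x_i\|\le\|x_0\|+M\quad(i<\tau),\qquad\|x_\tau\|\le\|x_0\|\quad\text{if }\tau<\infty .$$

We first show that all points of sufficiently large norm are good.

Fix $d$ and let $J=J(d)$. For each $j\notin J$ choose a value $v_j$ of $F_j$ with $v_j\cdot d>0$. Let $D$ be a constant for which Lemma 4.1 holds with all these values. The set

$$E_\varepsilon=\{u:\ \|u\|\le1+\varepsilon,\ \ d\cdot u\ge1-2\varepsilon\}$$

shrinks to $\{d\}$ as $\varepsilon\to0$. We can therefore fix $\varepsilon,\delta\in(0,1)$ such that $v_j\cdot u\ge\delta$ for all $u\in E_\varepsilon$ and $j\notin J$. Put $\kappa=2\sqrt{\delta\sigma}$.

Let $\rho=\|x_0\|$. Assume that $d\cdot x_0>(1-\varepsilon)\rho$ and that $\rho$ is so large that

$$M\le\varepsilon\rho,\qquad D\le\delta\rho,\qquad2M\le\kappa\varepsilon\sqrt\rho. \tag{4.1}$$

Given a $U$-orbit from $x_0$, set $y_0=0$, $\ell_0=0$ and

$$y_{i+1}=y_i-\lambda_i\int_{j\in J}F_\omega(y_i)\,d\mu_i,\qquad\ell_{i+1}=\ell_i+\lambda_i\int_{j\notin J}\|F_\omega(x_i)\|\,d\mu_i .$$

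Then $(y_i)$ is a $U$-orbit of $\mathcal F_J$, so $\|y_i\|\le M$. By the definition of $J$,

$$d\cdot x_i\ge d\cdot x_0-\ell_i. \tag{4.2}$$

Let $\tau$ be the first index with $\ell_\tau>\varepsilon\rho$, or $\infty$ if there is none. We claim that, for all finite $i\le\tau$,

$$\|x_i-y_i\|^2\le\rho^2-\kappa\sqrt\rho\,\ell_i. \tag{4.3}$$

This holds for $i=0$. Suppose it holds for some $i<\tau$. Then $\|x_i\|\le\rho+M$, and (4.1) and (4.2) give $x_i/\rho\in E_\varepsilon$. So $v_j\cdot x_i\ge\delta\rho$ for all $j\notin J$.

The vector $x_{i+1}-y_{i+1}$ is the $\mu_i$-average of

$$u_\omega=\begin{cases}(x_i-\lambda_iF_\omega(x_i))-(y_i-\lambda_iF_\omega(y_i)),&j\in J,\\ x_i-\lambda_iF_\omega(x_i)-y_i,&j\notin J.\end{cases}$$

In the first case $\|u_\omega\|\le\|x_i-y_i\|$. In the second, Lemma 4.1 gives

$$\|u_\omega\|^2\le\|x_i-y_i\|^2-\lambda_i\bigl(\delta\rho+\sigma\|F_\omega(x_i)\|^2\bigr)\le\|x_i-y_i\|^2-\lambda_i\kappa\sqrt\rho\,\|F_\omega(x_i)\| .$$

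Jensen's inequality now yields (4.3) for $i+1$.

It follows that $\|x_i\|\le\rho+M$ for $i<\tau$. If $\tau$ is finite, then

$$\|x_\tau-y_\tau\|^2\le\rho^2-\kappa\varepsilon\rho^{3/2}\le\rho^2-2M\rho\le(\rho-M)^2,$$

so $\|x_\tau\|\le\rho$. Thus $x_0$ is good.

Each $d$ has produced an open cap of directions in which all distant points are good. Finitely many of these caps cover the unit sphere. Hence there is a $\rho_0$ such that all points of norm at least $\rho_0$ are good.

By nonexpansiveness, one step increases the norm by at most $D_0=2\max_{\omega\in\Omega_U}\|F_\omega(0)\|$. Let $\rho_1=\rho_0+D_0$ and suppose that $x_i\in B_{\rho_1}$. If $\|x_i\|<\rho_0$, then $x_{i+1}\in B_{\rho_1}$. Otherwise $x_i$ is good, and the orbit stays in $B_{\rho_1+M}$ either forever or until it is again in $B_{\rho_1}$. Therefore all $U$-orbits from $0$ lie in $B_{\rho_1+M}$. □

## 5. Relaxation Boundedness for Nonexpansive Maps

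We can now combine the two reductions.

**Theorem 5.1.** *For a finite family $\mathcal F$ of firmly nonexpansive maps of $\mathbb R^n$, the following are equivalent.*

*i) $\mathcal F$ is stable.*

*ii) For every $U$, every sequential $U$-orbit is bounded.*

*iii) For every $U$ and every probability measure $\mu$ on $\Omega_U$, the random sequence*

$$x_0=0,\qquad x_{i+1}=x_i-\tfrac1{i+1}F_{\omega_i}(x_i),$$

*with independent $\omega_i$ of law $\mu$, is bounded with positive probability.*

*iv) Every mixture has a zero.*

*v) Every $F_j$ has a zero, and $W_J$ reduces $\mathcal F_J$ for every nonempty $J$.*

*Proof.* The implications i) ⇒ ii) ⇒ iii) are immediate, and iv) ⇔ v) is Lemma 3.3.

iii) ⇒ iv). We use the standard averaging argument for monotone maps. Put $\lambda_i=1/(i+1)$ and fix $y\in\mathbb R^n$. By (1.3),

$$\|x_{i+1}-y\|^2\le\|x_i-y\|^2-2\lambda_iF_{\omega_i}(y)\cdot(x_i-y)+\lambda_i^2\|F_{\omega_i}(x_i)\|^2 .$$

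On the event that $(x_i)$ is bounded, the last terms are summable. On the same event the martingale

$$\sum_{i<N}\lambda_i\bigl(F_{\omega_i}(y)-F_\mu(y)\bigr)\cdot(x_i-y)$$

has summable conditional variances, so it converges almost surely there. Hence there is a bounded sample path on which

$$\sup_N\sum_{i<N}\lambda_iF_\mu(y)\cdot(x_i-y)<\infty\qquad\forall y\in\mathbb Q^n .$$

Let $\bar x$ be a cluster point of the averages $\sum_{i<N}\lambda_ix_i/\sum_{i<N}\lambda_i$. Since $\sum\lambda_i=\infty$, we get $F_\mu(y)\cdot(\bar x-y)\le0$ for rational $y$, and then for all $y$ by continuity. Taking $y=\bar x-tF_\mu(\bar x)$ and letting $t\downarrow0$ gives $F_\mu(\bar x)=0$.

iv) ⇒ i). We use induction on $n+m$. The cases $n=0$ and $m=0$ are trivial. Let $W=W_{\{1,\dots,m\}}$.

Suppose first that $W=\mathbb R^n$. Then the values of the $F_j$ positively span $\mathbb R^n$, so every $J(d)$ is a proper subset of $\{1,\dots,m\}$. Condition iv) passes to subfamilies. Each $\mathcal F_{J(d)}$ is therefore stable by induction, and Lemma 4.2 applies.

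Suppose now that $W\ne\mathbb R^n$. By Lemma 3.3, $W$ reduces $\mathcal F$. Let $\bar{\mathcal F}$ be the family of Lemma 3.4, and let $\mu$ be a probability measure on $\{1,\dots,m\}\times(W\cap B_U)$. Choose $x$ with $F_\mu(x)=0$. By Lemma 3.1 i) and (3.3),

$$F_j(x-z)=\bar F_j(\pi_Wx-z)\qquad\forall(j,z)\in\operatorname{supp}\mu .$$

Thus $\bar F_\mu(\pi_Wx)=0$, and $\bar{\mathcal F}$ satisfies iv). It is stable by induction, and $\mathcal F$ is stable by Lemma 3.4. □

For $F_j=\nabla f_j$, condition iv) says that each function $\int f_j(x-z)\,d\mu$ attains its minimum. The theorem thus characterises the finite sums on which the incremental gradient method is bounded for every order of the terms and all bounded errors in the evaluation points. Condition iii) shows that when stability fails, independent sampling from a suitable law already gives an unbounded orbit almost surely.

**Corollary 5.2.** *Stability is decidable for firmly nonexpansive maps whose graphs are semialgebraic sets defined over $\mathbb Q$.*

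*Proof.* By Carathéodory's theorem, each element of $K_J$ is a nonnegative combination of at most $n$ values. Condition v) is therefore a first-order sentence over the reals, and Tarski's theorem applies. □

By contrast, the boundedness of all products of two general rational matrices is undecidable [10].

## 6. Relaxation Boundedness for Convex Sets

Let $F_j=I-P_{C_j}$, so that $F_{(j,z)}=I-P_{C_j+z}$. We call the sets $C_j+z$ with $\|z\|\le U$ the *$U$-translates*. A collection of $U$-translates may contain several translates of the same set.

**Theorem 6.1.** *For nonempty closed convex sets $C_1,\dots,C_m\subseteq\mathbb R^n$, the following are equivalent.*

*i) The family $(I-P_{C_j})_j$ is stable.*

*ii) For every $U$ there is an $R(U)$ such that any $n$ $U$-translates that have a common point have one in $B_{R(U)}$.*

*If they hold, every run of the relaxation method (1.1), (1.2) satisfies $\|x_i\|\le\|x_0\|+M$, where $M$ depends only on the sets, $U$ and $\Lambda$.*

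*Proof.* i) ⇒ ii). In $\mathbb R^n$, cyclic projections onto finitely many closed convex sets with a common point converge to a common point [5, 15]. Started at $0$ and applied to $U$-translates, they form a $U$-orbit. So the limit lies in $B_M$.

ii) ⇒ i). Let $\mu$ be a probability measure on $\Omega_U$. The mixture $F_\mu$ is the gradient of

$$\phi(x)=\tfrac12\int\operatorname{dist}(x,C_j+z)^2\,d\mu .$$

By Theorem 5.1 it suffices to show that $\phi$ attains its minimum.

Let $\nu$ be the smallest positive mass that $\mu$ gives to an index, and let $\phi(x)\le\phi(0)$. The distance $\operatorname{dist}(x,C_j+z)$ is $1$-Lipschitz in $z$. Hence

$$\|F_\omega(x)\|\le\sqrt{2\phi(0)/\nu}+2U\qquad\forall\omega\in\operatorname{supp}\mu .$$

Put $U'=\sqrt{2\phi(0)/\nu}+3U$. The sets

$$C_j+z+F_\omega(x),\qquad\omega=(j,z)\in\operatorname{supp}\mu,$$

are $U'$-translates, and all of them contain $x$. Add the ball $B_{R(U')}$ to this collection. By ii), any $n+1$ of its members have a common point. By Helly's theorem and the compactness of the ball, all members have a common point $x'$.

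Then $\operatorname{dist}(x',C_j+z)\le\|F_\omega(x)\|$ on $\operatorname{supp}\mu$, so $\phi(x')\le\phi(x)$. The infimum of $\phi$ thus equals its minimum over $B_{R(U')}$.

The last assertion holds because runs of (1.2) are $U$-orbits. □

## 7. The Largest Class of Admissible Constraints

Theorem 6.1 concerns a family as a whole. We now look for a property of individual constraints that guarantees stability in every combination.

**Definition 7.1.** A nonempty closed convex set $C$ has *bounded lifts* if for every subspace $W$ and every $r$ there is an $R$ such that

$$\pi_W(C)\cap B_r\subseteq\pi_W(C\cap B_R).$$

Compact convex sets have this property. If $C$ has it, then each $\pi_W(C)$ is closed and has it too.

The property is strictly stronger than the closedness of all projections, which is Klee's condition for the absence of asymptotes [17]. For example, let

$$C=\{(u,v,t):\ u^4\le v\le1,\ \ t\ge0,\ \ u^2\le vt\}.$$

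Its recession cone is the nonnegative $t$-axis, and its projection along this axis is compact. So all its projections are closed. But lifting $(u,u^4)$ with $u\ne0$ requires $t\ge u^{-2}$.

The next proof adapts the usual induction for attainment theorems in convex polynomial programming; compare [8].

**Lemma 7.2.** *If $q_1,\dots,q_k$ are convex polynomials and $C=\{x:q_1(x)\le0,\dots,q_k(x)\le0\}$ is nonempty, then $C$ has bounded lifts.*

*Proof.* We use induction on $k+\dim W^\perp$. If $W^\perp$ contains no nonzero recession direction of $C$, then $\{x\in C:\|\pi_Wx\|\le r\}$ is bounded and we are done.

Otherwise let $d\in W^\perp$ be a unit recession direction. Each $q_l$ is nonincreasing along every line of direction $d$. A nonincreasing convex polynomial on $\mathbb R$ is affine. Its slope here is the value at $d$ of the recession function of $q_l$, so it does not depend on the line. Thus

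$$q_l(x+td)=q_l(x)+\alpha_lt,\qquad\alpha_l\le0 .$$

If all $\alpha_l$ vanish, then $C+\mathbb Rd=C$. Hence $\pi_W(C)\subseteq\pi_{W'}(C)$ for $W'=W+\mathbb Rd$, and the induction hypothesis for $W'$ gives the required lifts.

If some $\alpha_l$ is negative, delete all inequalities with $\alpha_l<0$. By induction, each point of $\pi_W(C)\cap B_r$ lifts to a solution $x$ of the remaining inequalities in a fixed ball. The deleted polynomials are bounded on this ball. So $x+td\in C$ for a value of $t$ that does not depend on $x$. □

It is convenient to treat sets together with other maps. We define *tame* maps by recursion on the dimension of the space. A firmly nonexpansive map $F$ is tame if it has a zero and if the following hold for each unit vector $d$ with $d\cdot F\le0$ everywhere:

a) for every $r$, the function $d\cdot F$ vanishes on $td+B_r$ for all sufficiently large $t$;

b) the map $\bar F$ on $d^\perp$, which exists by a) and Lemma 3.4, is tame.

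**Lemma 7.3.** *Every finite family of tame maps is stable. The following maps are tame:*

*i) $I-P_C$, if $C$ has bounded lifts;*

*ii) every firmly nonexpansive map that has a zero and is piecewise affine, that is, whose graph is a finite union of polyhedra.*

*Proof.* For the first assertion we use induction on $n$. For each unit vector $d$, the subspace $d^\perp$ reduces $\mathcal F_{J(d)}$ by a). The reduced family is stable by b) and induction. So $\mathcal F_{J(d)}$ is stable by Lemma 3.4, and Lemma 4.2 applies.

Parts i) and ii) are also proved by induction on $n$. Let $d\cdot F\le0$ everywhere, and write $\pi=\pi_{d^\perp}$.

i) For $x\in C$ and $t>0$, (1.3) gives $\|F(x+td)\|^2\le t\,d\cdot F(x+td)\le0$. So $d$ is a recession direction of $C$. The set $\bar C=\pi(C)$ is closed and has bounded lifts.

For $x\in B_r$ the points $P_{\bar C}(\pi x)$ form a bounded set. Hence there is an $R$ such that $P_{\bar C}(\pi x)+sd\in C$ for all these $x$ and all $s\ge R$. For $t\ge R+r$, the point of the cylinder $\bar C+\mathbb Rd\supseteq C$ nearest to $x+td$ therefore lies in $C$. Consequently

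$$F(x+td)=\pi x-P_{\bar C}(\pi x).$$

This proves a), and b) follows by induction.

ii) Let $p$ be a zero of $F$. For fixed $x$, the function $\psi(t)=d\cdot F(x+td)$ is nonpositive and nondecreasing, and it is affine for large $t$. By (1.3), applied to $x+td$ and $p$,

$$t\psi(t)\ge\|F(x+td)\|^2-F(x+td)\cdot(x-p)\ge-\tfrac14\|x-p\|^2 .$$

So $\psi$ vanishes for large $t$.

The set $Z=\{x:d\cdot F(x)=0\}$ is thus a finite union of polyhedra with $\pi(Z)=d^\perp$ and $Z+td\subseteq Z$ for $t\ge0$. Each of these polyhedra has bounded lifts by Lemma 7.2, which gives a). The graph of $\bar F$ is $\{(\pi x,F(x)):x\in Z\}$, a finite union of polyhedra, and $\bar F(\pi p)=0$. So b) follows by induction. □

**Theorem 7.4.** *i) If $C_1,\dots,C_m$ have bounded lifts, then the family $(I-P_{C_j})_j$ is stable. In particular, for every $U$ there is an $M$ such that every run of (1.1), (1.2) satisfies $\|x_i\|\le\|x_0\|+M$.*

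*ii) If a nonempty closed convex set $C$ does not have bounded lifts, then there are at most $2n$ half-spaces such that some sequence of relaxed projections onto $C$ and these half-spaces is unbounded. This sequence uses no displacements, and all its relaxation parameters lie in $[0,1]$.*

*Proof.* Part i) follows from Lemma 7.3.

For ii), choose $W$, $r$ and points $w_k\in\pi_W(C)\cap B_r$ such that every point of $C\cap(w_k+W^\perp)$ has norm greater than $k$. For each vector $e$ of an orthonormal basis of $W$, take the half-spaces

$$\{e\cdot x\ge r+1\},\qquad\{e\cdot x\le-r-1\}.$$

From any point, a relaxed projection onto one of these two, with parameter in $[0,1]$, can set $e\cdot x$ to any prescribed value in $[-r,r]$. So $\dim W$ such steps realise the orthogonal projection onto $w_k+W^\perp$.

Alternate this projection with $P_C$. The iterates converge to a point of $C\cap(w_k+W^\perp)$, so their norm exceeds $k$ after finitely many steps. Then pass to $k+1$ and continue. □

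The sets with bounded lifts therefore form the unique largest class of closed convex sets that contains the half-spaces and on whose finite subfamilies the relaxation method is always bounded. Lemmas 7.2 and 7.3 give a concrete case.

**Corollary 7.5.** *A finite family is stable if each of its members is either $I-P_C$, with $C$ a nonempty convex set that is compact or defined by finitely many convex polynomial inequalities, or a piecewise affine firmly nonexpansive map with a zero.*

No constraint qualification is needed, and the members need not be related in any way. The corollary contains the boundedness assertions of [2, 3, 9, 18] and the finite-dimensional theorem of [6]. It also covers arbitrary finite families of ellipsoids, paraboloids and cylinders over them.

## 8. Sharpness of the Hypotheses

The first example shows that displacements must appear in the criterion, even if one is only interested in orbits without them. For related differences between sequential projections and least squares solutions, compare De Pierro [14].

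**Example 8.1.** Let $T\subset\mathbb R^2$ be an obtuse triangle, and let $q\notin T$ be the foot of the altitude from a vertex $v$. Choose a bounded open convex set $G\supset T$ whose closure misses $q$. Let $C_1,C_2,C_3\subset\mathbb R^3$ be the vertical planes through the sides of $T$, and let

$$C_4=\{(y,t):\ y\in G,\ \ t\ge1/\operatorname{dist}(y,\partial G)\}.$$

Every weighted sum of squared distances to the three side lines has a minimiser in $T$. For large $t_0$ we have $T\times\{t_0\}\subset C_4$. So every mixture without displacements has a zero in this fixed compact set.

Now alternate between the two planes through $v$ until $y$ is close to $v$, and project onto the third plane. This places $y$ in a fixed closed disc about $q$ that misses $\overline G$. Then project onto $C_4$, and repeat.

Only the last projection of each round changes $t$. Every nonzero inner normal of $C_4$ has a positive $t$-component, so this projection increases $t$. By continuity and compactness, the increase is bounded below while $t$ remains bounded. Hence $t\to\infty$.

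The second example shows that Theorem 6.1 fails for infinite families, even for a compact family of half-spaces.

**Example 8.2.** For $k\in\mathbb Z/5\mathbb Z$ let

$$p_k=\tfrac1{\sqrt{10}}\Bigl(3\cos\tfrac{2\pi k}5,\ 3\sin\tfrac{2\pi k}5,\ \cos\tfrac{4\pi k}5,\ \sin\tfrac{4\pi k}5\Bigr).$$

These unit vectors span $\mathbb R^4$ and sum to zero, and $p_k\cdot p_{k+1}=c=\cos\theta$ with $0<\theta<\pi/2$. Let $A_k$ be the set of unit tangents of the great circle arc from $p_k$ to $p_{k+1}$. Its elements are nonnegative combinations of $p_{k+1}-cp_k$ and $cp_{k+1}-p_k$. Consider all the half-spaces $\{a\cdot x\ge0\}$ with $a\in A_0\cup\dots\cup A_4$.

There is a vector $d$ with

$$(d\cdot p_0,\dots,d\cdot p_4)=(-1,\ -c/2,\ 0,\ c/2,\ 1).$$

It has positive inner product with both generators of each of $A_0,\dots,A_3$. After rescaling, $d\cdot a\ge1$ on these four arcs. So $Ud$ belongs to every $U$-translate whose normal lies in one of them. The same holds for any four of the arcs, by cyclic symmetry. Any four normals lie in the union of four arcs, so condition ii) of Theorem 6.1 holds with $R(U)=U\|d\|$.

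Nevertheless there is an unbounded orbit. Parametrise one great circle arc by arc length as $p(s)$, $0\le s\le\theta$. For $\rho_0>\pi/\theta$ put

$$h(s)=\sin\frac{\pi s}\theta,\qquad\rho(s)=\rho_0+\int_0^sh,\qquad x(s)=\rho(s)p(s)+h(s)p'(s).$$

Since $p''=-p$, we have

$$x'=(\rho+h')\,p',\qquad\rho+h'>0,\qquad p'\cdot x=h\le1 .$$

Take a fine partition of $[0,\theta]$. On each subinterval $[s_1,s_2]$, the increment of $x$ is a nonnegative combination of $p'(s_1)$ and $p'(s_2)$ with small coefficients. It can therefore be realised by two steps along such normals $a$, each ending at a point with $a\cdot x\le2$. These steps are relaxed projections onto the $2$-translates $\{a\cdot x\ge2\}$, with parameters in $[0,1]$.

In this way a $2$-orbit passes from $\rho_0p_k$ to $(\rho_0+2\theta/\pi)p_{k+1}$. Going round the five arcs repeatedly, it escapes to infinity.

Each initial segment of this orbit uses only finitely many half-spaces. Hence, even for finite families, the constant $M$ in Theorem 6.1 cannot be bounded in terms of $n$, $U$, $\Lambda$ and the function $R(\cdot)$ alone.
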